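# How rarely can stochastic predictive control recalculate? Sharp limits of bounded innovation feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stabilizable and observable linear plants with nondegenerate Gaussian noise, a hard control bound $U$, and a Lyapunov stable system matrix with an eigenvalue on the unit circle. The policy is recalculated every $N$ steps. In between, each control is a sum of bounded functions of at most $k$ new Kalman innovations; saturated innovation feedback has $k=1$. We prove that the best mean-square bound is asymptotic to $D_k(U)N$ as $N\to\infty$, where $D_k(U)$ is the value of a projection problem and is positive for all $k$ and $U$. As $k\to\infty$, this slope has a sharp threshold in the product $kU$. For large $kU$, raising the order from $1$ to $k$ is asymptotically equivalent to multiplying the control bound by $k\cot(\pi/4k)$. For fixed $U$, the mean-square bound passes from $N^{1-\varepsilon}$ to $N^{\varepsilon}$ at orders proportional to $(\log N)^{1/4}$.

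**Keywords.** Stochastic predictive control, Kalman filter, bounded controls, polynomial inequalities.

## 1. Introduction

A stochastic predictive controller reacts to noise in two ways. It periodically solves an optimization problem initialized at the current state estimate, and between two solves it runs the feedback policy returned by the optimizer. The first mechanism is expensive and the second is cheap. This article determines how far the second can replace the first when the controls are bounded.

Feedback from Kalman innovations was used in [4] to make the optimization convex. Hard control bounds were accommodated by saturating the disturbances in [3] and the innovations in [2]. For Lyapunov stable plants, [2] proves mean-square boundedness when the control authority is large enough. Mishra, Chatterjee and Quevedo [1] obtain it for every positive authority, taking the recalculation interval equal to the reachability index. Related stability results include [5, 6] and, for learning-based predictive control, [7]. Richer convex parametrizations are also available: nonlinear basis functions [8], polynomial policies [9], and sums of functions of a few consecutive disturbances [10].

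The stability theorems of [1, 2] leave a design question open. *How does the best mean-square bound depend on the recalculation interval, and can a richer policy remove that dependence?* We know of no earlier sharp result on this question, even for a scalar integrator. Lower bounds valid for all causal controllers, such as those of [11], cannot detect the dependence.

We answer the question for policies in which at most $k$ innovations interact in any one term. Memory, gains and nonlinearities are unrestricted. For every fixed $k$, the optimal bound grows linearly in the interval as soon as the plant has a marginal mode, and we identify the slope. In particular, no fixed order achieves mean-square boundedness without recalculation, however large the actuator. We then find the exact asymptotic trade-off between order and authority in two regimes, and the growth rate of the order at which the linear law breaks down. The lower bounds apply to the controllers of [1, 2] with any cost, prediction horizon and stability constraints. The upper bounds use policies constructed here, and we do not claim that the quadratic program of [1] attains them.

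Several tools come from elsewhere. We use Hoeffding's projections [12]. Reducing a bounded low-order function to a univariate polynomial is standard in Boolean analysis [13, 14], and the first inequality of Lemma 1 is a product-space relative of Baran's Bernstein inequality [15]. The constant $k\cot(\pi/4k)$ comes from an extremal problem going back to Schur [16]. The unitary operator in the proof of Lemma 2(b) is the one that Kothari and O'Donnell [17] use for quantum mean estimation. Here it serves only to write down a bounded polynomial.

The plant and the performance index are introduced in §2, and the estimator and policies in §3. Section 4 contains the ingredients of the stability analysis. The main results are in §5 and are evaluated on the example of [1] in §6. We conclude in §7. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudo-inverse, and $a_+=\max\{a,0\}$. For a random vector, $|Y|_p=(\mathbb E\|Y\|^p)^{1/p}$. The standard Gaussian measure on $\mathbb R^q$ is $\mu$, and $|\varphi|_2$ also denotes the $L^2(\mu)$ norm of a function $\varphi$. The closed unit ball of $\mathbb R^q$ is $\mathbb B$, the $k$-th Chebyshev polynomial is $T_k$, and $\mathbb N=\{0,1,\dots\}$.

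## 2. Dynamics and objective function

Consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\varsigma_t,\qquad \|u_t\|_\infty\le U,
$$
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$ and $U>0$. The following assumptions hold throughout.

- **(A1)** $(A,B)$ is stabilizable and $(A,C)$ is observable.
- **(A2)** The vectors $x_0,w_t,\varsigma_t$ are mutually independent centered Gaussians. The noises have constant covariances $\Sigma_w\succ0$ and $\Sigma_\varsigma\succ0$.
- **(A3)** $A$ is Lyapunov stable and has an eigenvalue on the unit circle.

As in [1], we use coordinates in which $A=\operatorname{diag}(A_o,A_s)$, with $A_o$ orthogonal of size $d_o\ge1$ and $A_s$ Schur stable. All norms refer to these coordinates. Let $B_o=[b_1\ \cdots\ b_m]$ consist of the first $d_o$ rows of $B$. By (A1), there is a $\kappa$ for which
$$
\mathsf R=[A_o^{\kappa-1}B_o\ \cdots\ B_o]
$$
has full row rank.

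The performance index of a policy is its mean-square bound $\sup_t\mathbb E\|x_t\|^2$.

## 3. Output feedback policies

### 3.1. Estimator

We recall some standard facts about the Kalman filter [2, 18]. Let $\hat x_t=\mathbb E[x_t\mid y_0,\dots,y_t]$, with error covariance $P_t$, and let $S_t\succ0$ be the covariance of $y_t-C\hat x_{t|t-1}$. The normalized innovations
$$
\xi_t=S_t^{-1/2}(y_t-C\hat x_{t|t-1})
$$
are independent with law $\mu$ and do not depend on the policy. Causal functions of the outputs can be written as causal functions of the innovations, and conversely. The signal fed back in [1, 2] is $y_t-C\hat x_t=\Sigma_\varsigma S_t^{-1/2}\xi_t$, an invertible linear image of $\xi_t$.

The orthogonal part $X_t$ of $\hat x_t$ obeys
$$
X_{t+1}=A_oX_t+B_ou_t+L_{t+1}\xi_{t+1},\tag{1}
$$
where the deterministic matrices $L_t$ converge to some $L\in\mathbb R^{d_o\times q}$. The matrices $P_t$ converge too. Taking the trace of the orthogonal block of the stationary Riccati equation gives $\|L\|_F^2=\operatorname{tr}\Sigma_w^{oo}>0$.

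The Schur stable part of $\hat x_t$ is mean-square bounded under bounded inputs. Hence
$$
\mathbb E\|X_t\|^2\le\mathbb E\|x_t\|^2\le\mathbb E\|X_t\|^2+c_U,\tag{2}
$$
with $c_U$ independent of $t$ and of the policy.

### 3.2. Control policy class

A function of $(z_1,\dots,z_n)\in(\mathbb R^q)^n$ has *order at most $k$* if it is a finite sum of bounded Borel functions, each depending on at most $k$ of the $z_s$.

**Definition 1.** For integers $k,N\ge1$, the class $\Pi_k(N,U)$ consists of the causal Borel policies that satisfy $\|u_t\|_\infty\le U$ for all realizations and have the following property. For $t\in N\mathbb N$, $0\le\ell<N$, and each fixed value of $(\xi_0,\dots,\xi_t)$, the control $u_{t+\ell}$ has order at most $k$ in $(\xi_{t+1},\dots,\xi_{t+\ell})$. We put
$$
\Gamma_k(N,U)=\inf_{\Pi_k(N,U)}\ \sup_{t}\mathbb E\|x_t\|^2 .
$$

Thus arbitrary computations are allowed at the recalculation times $t\in N\mathbb N$. Our $N$ and $U$ are the $N_r$ and $u_{\max}$ of [1]. The policies used there,
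$$
u_{t+\ell}=\eta_{t+\ell}+\sum_{i=0}^{\ell}\theta_{\ell,t+i}\,\psi_i(y_{t+i}-C\hat x_{t+i}),
$$
belong to $\Pi_1(N,U)$ however the offsets and gains are chosen at time $t$. Admissible polynomials of degree $k$ in the saturated innovations belong to $\Pi_k(N,U)$, as do admissible sums of bounded functions of $k$ consecutive innovations.

## 4. Stability

The marginal modes never forget an innovation, so its effect has to be cancelled by later controls. We now describe the total response to one innovation that a bounded policy can afford.

The *kernels* of a bounded function $f$ of $n$ arguments are
$$
f_s(z)=\mathbb E f(\xi_1,\dots,\xi_{s-1},z,\xi_{s+1},\dots,\xi_n)-\mathbb Ef(\xi_1,\dots,\xi_n).
$$
Let $\mathcal F_k$ be the set of real functions $f$, of any finite number of arguments, that have order at most $k$ and satisfy $|f|\le1$ and $f(-z_1,\dots,-z_n)=-f(z_1,\dots,z_n)$. Define
$$
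M_k=k\cot\frac{\pi}{4k}.
$$
Then $M_1=1$, $M_2=2+2\sqrt2$, and $k^2\le M_k\le 4k^2/\pi$.

**Lemma 1.** *Every $f\in\mathcal F_k$ satisfies*
$$
\sum_s|f_s|_2\le k\qquad\text{and}\qquad\sum_s\sup|f_s|\le M_k .
$$

The next lemma shows that the first bound is nearly attained for large $k$, and that the second is nearly attained on rare events. Let $\mathcal S_k$ be the closure in $L^2(\mu)$ of $\{\sum_sf_s:f\in\mathcal F_k\}$.

**Lemma 2.** *Let $g:\mathbb R^q\to\mathbb R$ be odd and Borel.*

*(a) If $|g|\le\mathbf 1_E$ for a Borel set $E$ with $0<2k^2\mu(E)\le\varepsilon<1$, then $(1-\varepsilon)M_k\,g\in\mathcal S_k$.*

*(b) If $|g|_2=1$ and $|g|\le R$, then $(k-j)(1-e^{-j/R^2})\,g\in\mathcal S_k$ for every integer $1\le j<k$.*

Let $G$ be the closure of $\{A_o^n:n\in\mathbb Z\}$. It is a compact group, and each of its elements is a limit of powers $A_o^{-j}$ along a sequence $j\to\infty$. Let $\mathcal R_k^0$ be the set of functions
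$$
\varphi(z)=\sum_{i=1}^m\sum_s h_{i,s}\,b_i\,f^i_s(z),\qquad f^i\in\mathcal F_k,\quad h_{i,s}\in G,\tag{3}
$$
and let $\mathcal R_k$ be its closure in $L^2(\mu;\mathbb R^{d_o})$.

Taking convex combinations of functions with disjoint sets of arguments shows that $\mathcal S_k$ and $\mathcal R_k$ are convex. Both are symmetric. Call a finite family $\lambda_{i,s}\ge0$ *admissible* if $\sum_s\lambda_{i,s}\le1$ for each $i$. The same device gives
$$
\sum_{i,s}\lambda_{i,s}\,h_{i,s}b_i\,g_{i,s}\in\mathcal R_k\quad\text{for admissible }\lambda,\ h_{i,s}\in G,\ g_{i,s}\in\mathcal S_k .\tag{4}
$$

The quantity that governs long recalculation intervals is
$$
D_k(U)=\min_{\varphi\in\mathcal R_k}\mathbb E\|L\xi-U\varphi(\xi)\|^2,\qquad \xi\sim\mu .\tag{5}
$$

For $k=1$ it has a geometric form. Let $\mathcal Z$ be the family of zonotopes $\sum_{i,s}\lambda_{i,s}[-h_{i,s}b_i,\,h_{i,s}b_i]$ with admissible $\lambda$ and $h_{i,s}\in G$. Put
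$$
\rho=\sup\{r\ge0: rL\mathbb B\subset Z\text{ for some }Z\in\mathcal Z\}.
$$

**Proposition 1.** *We have $0<\rho<\infty$ and*
$$
D_1(U)=\inf_{Z\in\mathcal Z}\mathbb E\operatorname{dist}(L\xi,UZ)^2>0 .
$$
*Moreover, $\log D_1(U)\sim-\rho^2U^2/2$ as $U\to\infty$.*

**Example 1.** Let $A=B=C=1$ and $\Sigma_w=\sigma^2$. Then $L=\sigma$, whatever the measurement noise. Hence $\rho=1/\sigma$ and $D_1(U)=\mathbb E(\sigma|\xi|-U)_+^2$. The optimal total response in (5) is $\sigma\xi$ clipped at $\pm U$. Spreading the response over many steps gains nothing, because those steps must also serve other innovations.

The last ingredient says that any fixed share of the authority suffices to remove the error inherited from the previous interval.

**Lemma 3.** *Fix $0<U'<U$. For each large $N$, let $k=k(N)$ and let $v\in\Pi_k(N,U')$ be such that $v_{t+\ell}$ depends only on $\xi_{t+1},\dots,\xi_{t+\ell}$ for $t\in N\mathbb N$ and $0\le\ell<N$. For $0\le\ell\le N$ define*
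$$
W_{t,\ell}=\sum_{p=1}^{\ell}A_o^{\ell-p}\bigl(B_ov_{t+p-1}+L_{t+p}\xi_{t+p}\bigr),\qquad
\omega_N(r)=\sup_{t\in N\mathbb N}\max_{\ell\le r}|W_{t,\ell}|_2 .
$$
*If $\sup_{t,\ell}|W_{t,\ell}|_8=O(\sqrt N)$, then*
$$
\Gamma_k(N,U)^{1/2}\le\omega_N(N)+\omega_N(N^{3/4})+O(1).
$$

## 5. Main results

All four theorems assume (A1)–(A3).

**Theorem 1 (linear law).** *For all $k\ge1$ and $U>0$ we have $D_k(U)>0$, and*
$$
\Gamma_k(N,U)\ge D_k(U)\,N\quad\text{for every }N,\qquad\quad
\lim_{N\to\infty}\frac{\Gamma_k(N,U)}{N}=D_k(U).
$$
*If a causal policy bounded by $U$ is never recalculated, meaning that each $u_t$ has order at most $k$ in $(\xi_1,\dots,\xi_t)$ for fixed $\xi_0$, then $\liminf_{t\to\infty}\mathbb E\|x_t\|^2/t\ge D_k(U)$.*

To describe the slope for large $k$, define
$$
\mathcal K=\sum_{i=1}^m\operatorname{conv}\{hb_ia^\top:h\in G,\ a\in\mathbb B\},\qquad
\delta(\theta)=\min_{K\in\mathcal K}\|L-\theta K\|_F^2 .
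$$
The set $\mathcal K$ is compact, convex and symmetric, and by reachability it is a neighborhood of $0$. Thus $\theta_*=\min\{\theta\ge0:L\in\theta\mathcal K\}$ is positive and finite, and $\delta(\theta)=0$ exactly when $\theta\ge\theta_*$.

**Theorem 2 (threshold).** *For all $k$ and $U$ we have $D_k(U)\ge\delta(kU)$, and*
$$
\lim_{k\to\infty}\ \sup_{U>0}\ \bigl|D_k(U)-\delta(kU)\bigr|=0 .
$$
*In particular, $D_k(\theta/k)\to0$ if and only if $\theta\ge\theta_*$.*

The set $\mathcal K$ is the closure of the total responses $\sum_jA_o^{-j-1}B_o\Theta_j$ of the unsaturated finite-memory feedbacks $\sum_j\Theta_j\xi_{t-j}$ whose rows satisfy $\sum_j\|\Theta_j^{(i,:)}\|\le1$. So, as far as the slope is concerned, bounded policies of high order $k$ act like unsaturated linear policies with a gain budget of $kU$.

Far above the threshold, the slope is determined by rare large innovations, and the order is worth much more.

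**Theorem 3 (order versus authority).** *For all $k$ and $U$ we have $D_k(U)\ge D_1(M_kU)$. For every $\varepsilon\in(0,1)$ there is a $\theta_\varepsilon$, depending only on $\varepsilon$ and the plant, such that*
$$
D_k(U)\le D_1\bigl((1-\varepsilon)M_kU\bigr)\qquad\text{whenever }kU\ge\theta_\varepsilon .
$$
*Consequently, as $kU\to\infty$ in any manner,*
$$
\log D_k(U)\sim-\tfrac12\,\rho^2U^2k^2\cot^2\frac{\pi}{4k}.
$$

For a strong actuator, pairwise interactions are therefore asymptotically worth a factor $2+2\sqrt2\approx4.83$ in authority.

**Example 2.** For the integrator of Example 1, $\delta(\theta)=(\sigma-\theta)_+^2$, so the threshold is $kU=\sigma$. For fixed $U$ and $k\to\infty$, we have $\log D_k(U)\sim-8k^4U^2/(\pi^2\sigma^2)$.

Finally, we let the order grow with the interval.

**Theorem 4 (critical order).** *For each $U>0$ and $\varepsilon\in(0,1/2)$ there are $c_1,c_2>0$ such that, for all large $N$,*
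$$
\Gamma_k(N,U)\ge N^{1-\varepsilon}\ \text{ if }k\le c_1(\log N)^{1/4},\qquad
\Gamma_k(N,U)\le N^{\varepsilon}\ \text{ if }k\ge c_2(\log N)^{1/4}.
$$

## 6. Worked example

For the four-dimensional plant simulated in [1], the constants can be computed by hand. There $C=\Sigma_w=\Sigma_\varsigma=I_4$ and, after reordering coordinates,
$$
A_o=\begin{bmatrix}1&0&0\\0&0&-1\\0&1&0\end{bmatrix},\qquad B_o=b=\begin{bmatrix}1\\0\\1\end{bmatrix}.
$$
The stationary error covariance of this block is a multiple of $I_3$, which gives $L=[I_3\ \ 0]$. We drop the zero column. The group $G$ has four elements, and we put $v_n=A_o^nb$ for $n=0,\dots,3$.

With $a=(\tfrac14,0,\tfrac12)^\top$ we have $\sum_nv_n(A_o^na)^\top=I_3$, so $\theta_*\le4\|a\|=\sqrt5$. The matrix $Y=\operatorname{diag}(1,2,2)$ has trace $5$ and satisfies $\|Yv_n\|=\sqrt5$ for every $n$. Pairing $Y$ with the relation $I_3\in\theta\mathcal K$ gives $5\le\sqrt5\,\theta$. Hence $\theta_*=\sqrt5$.

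Pairing with $I_3$ instead gives $\delta(\theta)\ge(3-\sqrt2\,\theta)_+^2/3$. At $U=0.1$, the smallest authority tested in [1], every saturated innovation controller therefore has mean-square bound at least $2.72\,N$. For comparison, the uncontrolled mean square grows by $3$ per step asymptotically. At this authority the threshold $kU\ge\theta_*$ is first met at $k=23$.

Averaging over $G$ shows that equal weights are optimal in the definition of $\rho$. The resulting zonotope has support function
$$
\tfrac12\bigl(\max\{|e_1|,|e_2|\}+\max\{|e_1|,|e_3|\}\bigr),
$$
whose minimum on the unit sphere is $1/2$. Thus $\rho=1/2$, and $\log D_k(U)\sim-M_k^2U^2/8$ as $kU\to\infty$.

## 7. Epilogue

Under (A1)–(A3), bounded innovation feedback of a fixed order cannot replace recalculation. It reduces the mean-square cost of each additional step between recalculations to $D_k(U)$, and no further. This cost is close to $\delta(kU)$ for large $k$, and it decays like $\exp(-\Theta(k^4U^2))$ for large $kU$.

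We have not determined the best constants in Theorem 4, nor the least growth of $k$ that keeps $\Gamma_k(N,U)$ bounded. Bounded noise would need a separate analysis, since the positivity of $D_k(U)$ for all $k$ and $U$ relies on unbounded innovations.

## Appendix

We use three classical inequalities.

- *Bernstein.* A real trigonometric polynomial of degree at most $n$ that is bounded by $1$ has derivative bounded by $n$.
- *Markov.* A real polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2n^2$ there.
- *Marcinkiewicz–Zygmund.* For independent centered random vectors and $p\ge2$,
$$
\Bigl|\sum_iY_i\Bigr|_p\le C_p\Bigl(\sum_i|Y_i|_p^2\Bigr)^{1/2}.\tag{6}
$$

We also need the extremal polynomial
$$
p_k(\tau)=-T_k\bigl(c-(1+c)\tau\bigr),\qquad c=\cos(\pi/2k).
$$
It is bounded by $1$ on $[0,1]$, vanishes at $0$, and has $p_k'(0)=(1+c)k/\sin(\pi/2k)=M_k$. It takes the values $(-1)^{j-1}$ at $k$ points $0<\tau_1<\dots<\tau_k=1$.

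If $p$ has degree at most $k$ and $p(0)=0$, Lagrange interpolation of $p(\tau)/\tau$ at these points gives $p'(0)=\sum_jp(\tau_j)\ell_j(0)/\tau_j$. The basis value $\ell_j(0)$ has sign $(-1)^{j-1}$. Comparison with $p_k$ yields
$$
|p'(0)|\le M_k\max_{[0,1]}|p| .\tag{7}
$$

### Proof of Lemma 1

Put $g_s=f_s/|f_s|_2$, or take any centered function of norm one if $|f_s|_2=0$. For each real $\tau$, the function $(\cos\tau+g_s\sin\tau)^2$ is a probability density with respect to $\mu$. Hence
$$
p(\tau)=\mathbb E\Bigl[f(\xi_1,\dots,\xi_n)\prod_s\bigl(\cos\tau+g_s(\xi_s)\sin\tau\bigr)^2\Bigr]
$$
is bounded by $1$. Each summand of $f$ involves at most $k$ arguments, and the remaining factors integrate to one. So $p$ is a trigonometric polynomial of degree at most $2k$. Since $p'(0)=2\sum_s|f_s|_2$, Bernstein's inequality gives the first bound.

For the second bound, fix $z_1,\dots,z_n$ and let $p(\tau)$ be the integral of $f$ against $\bigotimes_s((1-\tau)\mu+\tau\delta_{z_s})$, where $\delta_z$ is a Dirac mass. This is a polynomial of degree at most $k$, bounded by $1$ on $[0,1]$. It has $p(0)=0$ and $p'(0)=\sum_sf_s(z_s)$. Apply (7) and take the supremum over the $z_s$. Each $f_s$ is odd, so $\sup f_s=\sup|f_s|$. ∎

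### Proof of Lemma 2

For a probability measure $\nu$ on $\mathbb R^q$, write $\nu[g]=\int g\,d\nu$. By a *polynomial in $\nu$* we mean a polynomial in finitely many integrals of bounded Borel functions.

*Claim.* Let $F$ be a real polynomial in $\nu$ of degree at most $k$, with $|F|\le1$ on all probability measures. If $F(\nu)=\nu[g]\,Q(\nu)$ with $g$ bounded and odd and $Q$ a real polynomial in $\nu$, then $Q(\mu)g\in\mathcal S_k$.

To prove the claim, write $F(\nu)=\int\Psi\,d\nu^{\otimes k}$ with $\Psi$ bounded, and evaluate $F$ at an empirical measure:
$$
f(z_1,\dots,z_n)=F\Bigl(\frac1n\sum_s\delta_{z_s}\Bigr)=n^{-k}\sum_{i_1,\dots,i_k}\Psi(z_{i_1},\dots,z_{i_k}).
$$
This function has order at most $k$ and is bounded by $1$. For a term with distinct indices, the sum of the kernels at $z$ is
$$
\frac{d}{d\tau}F\bigl((1-\tau)\mu+\tau\delta_z\bigr)\Big|_{\tau=0}=Q(\mu)g(z),
$$
because $\mu[g]=0$. The other terms form a vanishing fraction as $n\to\infty$, and their kernel sums are bounded by $2k\sup|\Psi|$. Thus $\sum_sf_s\to Q(\mu)g$ uniformly. The odd part of $f$ belongs to $\mathcal F_k$, and its kernels are the odd parts of the $f_s$, so their sum has the same limit. This proves the claim.

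Since $\mathcal S_k$ is convex and contains $0$, it suffices in each part to construct $F$ with $Q(\mu)$ at least the stated factor.

*(a)* Take $Q(\nu)=p_k(\nu(E))/\nu(E)$, which is a polynomial of degree $k-1$. Since $|\nu[g]|\le\nu(E)$, we have $|\nu[g]Q(\nu)|\le1$. Markov's inequality, applied twice, gives $|p_k''|\le4k^4$ on $[0,1]$. Therefore
$$
Q(\mu)\ge M_k-2k^4\mu(E)\ge M_k-\varepsilon k^2\ge(1-\varepsilon)M_k .
$$

*(b)* Put $n=k-j$ and $\phi=1+\mathrm i g$. On complex $L^2(\nu)$, with inner product linear in its first argument, consider the operator of [17]:
$$
Vv=2\,\nu[(\bar\phi/\phi)v]-(\bar\phi/\phi)v .
$$
It is a unimodular multiplication followed by a reflection, so it is unitary. Direct calculation gives $V\phi=\phi-2\mathrm i\,\nu[g]$, and hence
$$
-\operatorname{Im}\langle V^n\phi,\phi\rangle_\nu=2\,\nu[g]\,\operatorname{Re}\sum_{l=0}^{n-1}\langle V^l1,\phi\rangle_\nu .\tag{8}
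$$
The left side is a polynomial in $\nu$ of degree at most $n+1$, since each application of $V$, and the inner product, contributes at most one integral. By unitarity its modulus is at most $1+\nu[g^2]$.

The polynomial
$$
\chi(s)=\frac1{1+s}\Bigl(1-\Bigl(1-\frac{1+s}{1+R^2}\Bigr)^j\Bigr)
$$
has degree $j-1$ and satisfies $0\le\chi(s)\le1/(1+s)$ on $[0,R^2]$. Let $F$ be (8) multiplied by $\chi(\nu[g^2])$. Then $|F|\le1$ and $\deg F\le k$, and (8) provides the factorization $F=\nu[g]Q$.

At $\nu=\mu$ we have $V\phi=\phi$, so $\langle V^l1,\phi\rangle_\mu=\langle1,\phi\rangle_\mu=1$. Since $R\ge1$,
$$
Q(\mu)=2n\chi(1)=n\Bigl(1-\Bigl(1-\frac2{1+R^2}\Bigr)^j\Bigr)\ge n\bigl(1-e^{-j/R^2}\bigr).\qquad∎
$$

### Proof of Proposition 1

By Lemma 1 with $k=1$, the elements of $\mathcal R_1^0$ are exactly the functions
$$
\sum_{i,s}\lambda_{i,s}h_{i,s}b_i\,g_{i,s},\qquad \lambda\text{ admissible},\quad g_{i,s}\text{ odd and Borel},\quad|g_{i,s}|\le1 .\tag{9}
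$$
Each takes values in some $Z\in\mathcal Z$. Conversely, every odd Borel map into $Z$ has this form: represent each point of $Z$ by its coefficient vector of least Euclidean norm with entries in $[-1,1]$. The projection of $Lz$ onto $UZ$ is odd in $z$, so the formula for $D_1$ follows.

By reachability, some $Z_0\in\mathcal Z$ contains a centered ball of radius $c>0$. Thus $\rho>0$. The members of $\mathcal Z$ are uniformly bounded and $L\ne0$, so $\rho<\infty$.

For $0<r<\rho$, choose $Z\supset rL\mathbb B$. This gives
$$
D_1(U)\le\|L\|^2\,\mathbb E(\|\xi\|-rU)_+^2=\exp\bigl(-(r^2/2+o(1))U^2\bigr).
$$

Now let $r>\rho$, $\varepsilon\in(0,1)$ and $Z\in\mathcal Z$. The zonotope $(1-\varepsilon)Z+\varepsilon Z_0$ belongs to $\mathcal Z$, so it does not contain $rL\mathbb B$. By separation there is a unit vector $e$ with
$$
(1-\varepsilon)\max_{v\in Z}e^\top v+\varepsilon c<r\|L^\top e\| .
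$$
In particular $\|L^\top e\|>\varepsilon c/r$. Since $\operatorname{dist}(L\xi,UZ)\ge(e^\top L\xi-U\max_{v\in Z}e^\top v)_+$, we obtain
$$
\mathbb E\operatorname{dist}(L\xi,UZ)^2\ge\Bigl(\frac{\varepsilon c}r\Bigr)^2\,\mathbb E\Bigl(\zeta-\frac{rU}{1-\varepsilon}\Bigr)_+^2,\qquad\zeta\sim\mathcal N(0,1).
$$
The right side is positive and independent of $Z$. Its logarithm is asymptotic to $-r^2U^2/(2(1-\varepsilon)^2)$. Letting $r\to\rho$ in both bounds, and $\varepsilon\to0$, completes the proof. ∎

### Proof of Lemma 3

Put $c=(U-U')/\|\mathsf R^+\|$ and $a=c/\kappa$. In the noise-free version of (1), started at $x$, the $\kappa$ stacked inputs
$$
-\mathsf R^+A_o^\kappa x\,\min\{1,c/\|x\|\}
$$
(zero if $x=0$) are bounded by $U-U'$ and reduce the norm of the state to $(\|x\|-c)_+$.

At each $t\in N\mathbb N$, iterate this rule along the noise-free trajectory starting at $X_t$. This gives offsets $\eta_t,\dots,\eta_{t+N-1}$ that depend only on $X_t$. The policy $u=\eta+v$ lies in $\Pi_k(N,U)$. By linearity,
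$$
\|X_{t+\ell}\|\le(\|X_t\|-a\ell)_++c_0+\|W_{t,\ell}\|,\qquad0\le\ell\le N,\tag{10}
$$
where $c_0$ accounts for an incomplete group of $\kappa$ steps and does not depend on $N$.

Let $Y_0=\|X_0\|$ and $Y_n=c_0+\|W_{(n-1)N,N}\|$ for $n\ge1$. These variables are independent, and $|Y_n|_8=O(\sqrt N)$ uniformly in $n$. Put $\Delta_n=(\|X_{nN}\|-aN)_+$ and $\Delta_{-1}=0$. By (10), $\|X_{nN}\|\le\Delta_{n-1}+Y_n$. Induction gives
$$
\Delta_n\le\max_{1\le j\le n+1}\bigl(Y_{n-j+1}+\dots+Y_n-jaN\bigr)_+ .
$$
For large $N$ we have $\mathbb EY_n\le aN/2$. Center the sums, and use (6) together with $(s-b)_+^2\le s^8/b^6$ for $b>0$. This gives
$$
\mathbb E\Delta_n^2\le\sum_{j\ge1}\frac{O(j^4N^4)}{(jaN/2)^6}=O(N^{-2}).
$$

For $t=nN$, (10) now yields
$$
|X_{t+\ell}|_2\le|(Y_n-a\ell)_+|_2+|W_{t,\ell}|_2+O(1).
$$
If $\ell\le N^{3/4}$, the right side is at most $\omega_N(N)+\omega_N(N^{3/4})+O(1)$. If $\ell>N^{3/4}$, then $\mathbb E(Y_n-a\ell)_+^2\le\mathbb EY_n^8/(a\ell)^6=O(N^{-1/2})$, and the right side is at most $\omega_N(N)+O(1)$. Apply (2). ∎

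### Proof of Theorem 1

*Positivity.* If $f\in\mathcal F_k$, Lemma 1 shows that $M_k^{-1}\sum_sf_s(z_s)$ belongs to $\mathcal F_1$. Its kernels are $f_s/M_k$. Hence $\mathcal R_k\subset M_k\mathcal R_1$, and by Proposition 1,
$$
D_k(U)\ge D_1(M_kU)>0 .\tag{11}
$$

*Lower bound.* Fix a policy and $t\in N\mathbb N$, and condition on $\xi_0,\dots,\xi_t$. Regard $X_{t+N}$ as a function of $\xi_{t+1},\dots,\xi_{t+N}$ and pass to its odd part. This does not increase the second moment. The odd part of the $i$-th component of $u_{t+\ell}$ can be written as $-Uf^{\ell,i}$ with $f^{\ell,i}\in\mathcal F_k$.

By (1), the conditional mean of the odd part of $X_{t+N}$, given $\xi_{t+s}=z$, is
$$
A_o^{N-s}\bigl(L_{t+s}z-U\varphi_s(z)\bigr),\qquad
\varphi_s=\sum_{\ell=0}^{N-1}\sum_iA_o^{s-1-\ell}b_i\,f_s^{\ell,i}.
$$
These $N$ conditional means are projections onto mutually orthogonal subspaces. Bessel's and Jensen's inequalities give
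$$
\mathbb E\bigl[\|X_{t+N}\|^2\mid\xi_0,\dots,\xi_t\bigr]\ge\sum_{s=1}^N|L_{t+s}\xi-U\varphi_s(\xi)|_2^2\ge N\,|\bar L\xi-U\bar\varphi(\xi)|_2^2,
$$
where $\bar L$ and $\bar\varphi$ are the averages over $s$.

Interchanging the sums over $s$ and $\ell$ shows that $\bar\varphi$ is an average, over $\ell$, of $N$ functions of the form (3). Thus $\bar\varphi\in\mathcal R_k$, and
$$
\mathbb E\|X_{t+N}\|^2\ge N\bigl(\sqrt{D_k(U)}-\|\bar L-L\|_F\bigr)_+^2 .
$$
Letting $t\to\infty$ and using (2) proves $\Gamma_k(N,U)\ge ND_k(U)$. Taking $t=0$ and $N\to\infty$ proves the assertion about policies that are never recalculated.

*Upper bound.* Fix $0<U'<U$, an integer $H\ge1$, and $\varphi$ as in (3). By adding unused arguments, we may assume that all $f^i$ have $n$ arguments. Choose positive integer lags $j(i,r,s)$, for $i\le m$, $r\le H$ and $s\le n$, such that
$$
\|A_o^{-j(i,r,s)-1}-h_{i,s}\|\le1/H .
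$$
Choose them one after another, each larger than twice all the preceding ones. Then a nonzero difference of two lags determines the ordered pair of lags. Let $J$ be the largest lag.

For $t\in N\mathbb N$, put $v_{t+\ell}=0$ if $\ell\le J$, and otherwise
$$
v^{(i)}_{t+\ell}=-\frac{U'}H\sum_{r=1}^Hf^i\bigl(\xi_{t+\ell-j(i,r,1)},\dots,\xi_{t+\ell-j(i,r,n)}\bigr).
$$
Then $v\in\Pi_k(N,U')$. Write $f^i=\sum_sf^i_s(z_s)+\tilde f^i$. The remainder $\tilde f^i$ has $L^2$ norm at most one and zero conditional mean given any single innovation. This splits $W_{t,\ell}$ into two orthogonal parts: a sum of remainders, and a sum of functions of single innovations.

Two remainders with different labels $(\ell,i,r)$ share at most one innovation. Indeed, two shared innovations would give two equal differences of lags, which forces the labels to agree. Conditioning on the shared innovation, if there is one, shows that the remainders are orthogonal. Their total contribution to $\mathbb E\|W_{t,\ell}\|^2$ is therefore at most $\ell U^2\|B_o\|_F^2/H$.

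In the other part, the term depending on $\xi_{t+p}=z$, for $J<p<\ell-J$, is
$$
A_o^{\ell-p}\Bigl(L_{t+p}z-\frac{U'}H\sum_{i,r,s}A_o^{-j(i,r,s)-1}b_i\,f_s^i(z)\Bigr).
$$
In $L^2(\mu)$, the bracket differs from $Lz-U'\varphi(z)$ by at most $\|L_{t+p}-L\|_F+O(1/H)$. The at most $2J+1$ remaining terms have uniformly bounded norms. Hence, uniformly in $t$,
$$
\mathbb E\|W_{t,\ell}\|^2\le\ell\bigl(|L\xi-U'\varphi(\xi)|_2^2+O(1/H)\bigr)+o(\ell),
$$
where $o(\ell)$ refers to $\ell\to\infty$ with $H$ fixed.

The summands in the definition of $W_{t,\ell}$ are centered and bounded in $L^8$. Those whose indices agree modulo $J+2$ are independent. Thus (6) gives $|W_{t,\ell}|_8=O(\sqrt N)$, and Lemma 3 yields
$$
\limsup_{N\to\infty}\Gamma_k(N,U)/N\le|L\xi-U'\varphi(\xi)|_2^2+O(1/H).
$$
Let $H\to\infty$ and $U'\to U$, and take the infimum over $\varphi\in\mathcal R_k^0$. ∎

### Proof of Theorem 2

The orthogonal projection of a function (3) onto the linear maps is $z\mapsto Kz$, where
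$$
K=\sum_{i,s}h_{i,s}b_ia_{i,s}^\top,\qquad a_{i,s}=\mathbb E[f_s^i(\xi)\xi].
$$
By Bessel's inequality and Lemma 1, $\sum_s\|a_{i,s}\|\le k$ for each $i$. Hence $K\in k\mathcal K$, and
$$
|L\xi-U\varphi(\xi)|_2^2\ge\|L-UK\|_F^2\ge\delta(kU).
$$
This bound passes to the closure $\mathcal R_k$.

For the converse, let $a$ be a unit vector. The $L^2(\mu)$ norm of $a^\top z\,\mathbf 1\{\|z\|\le k^{1/4}\}$ does not depend on $a$, is at most $1$, and tends to $1$. Normalize this function and apply Lemma 2(b) with $j=\lceil k^{3/4}\rceil$. Here $j/k\to0$ and $j/R^2\to\infty$. Together with (4), this gives numbers $\beta_k\in[0,1]$ with $\beta_k\to1$ such that
$$
\bigl(z\mapsto\beta_k\,k\,Kz\,\mathbf 1\{\|z\|\le k^{1/4}\}\bigr)\in\mathcal R_k\qquad\text{for all }K\in\mathcal K .\tag{12}
$$

Let $K'$ be the point of $kU\mathcal K$ nearest to $L$. Since $0\in kU\mathcal K$, we have $\|K'\|_F\le\|L\|_F$. By (12),
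$$
\sqrt{D_k(U)}\le\sqrt{\delta(kU)}+\|L\|_F\,\bigl|\xi\,(1-\beta_k\mathbf 1\{\|\xi\|\le k^{1/4}\})\bigr|_2 .
$$
The last term tends to zero and does not depend on $U$. As $\delta\le\|L\|_F^2$, the convergence remains uniform after squaring. ∎

### Proof of Theorem 3

The lower bound is (11). Since $\varepsilon$ is arbitrary, it suffices to prove the upper bound with $M=(1-\varepsilon)^2M_kU$ in place of $(1-\varepsilon)M_kU$.

Choose $k_0$ so that, for all $k\ge k_0$, we have $\beta_k\ge1/2$ and $2k^2\mu\{\|z\|>k^{1/4}\}\le\varepsilon$. For arbitrary $k$, put $R=\max\{k,k_0\}^{1/4}$ and $E=\{\|z\|>R\}$. Then $2k^2\mu(E)\le\varepsilon$. Given $\varphi\in\mathcal R_1^0$, define
$$
\psi(z)=Lz\,\mathbf 1_{E^c}(z)+M\varphi(z)\mathbf 1_E(z).
$$
Clearly $|L\xi-\psi(\xi)|_2\le|L\xi-M\varphi(\xi)|_2$. We show that $\psi\in U\mathcal R_k$ when $kU$ is large.

By (9), Lemma 2(a) and (4), the second term of $\psi$ lies in $(1-\varepsilon)U\mathcal R_k$.

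For the first term, recall that $L\in\theta_*\mathcal K$. If $k\ge k_0$, (12) puts this term in $(2\theta_*/k)\mathcal R_k$. If $k<k_0$, the functions $R^{-1}a^\top z\,\mathbf 1_{E^c}$ with $a\in\mathbb B$ are odd and bounded by one, so they lie in $\mathcal S_k$. By (4), the first term then lies in $\theta_*k_0^{1/4}\mathcal R_k$. In both cases it lies in $\varepsilon U\mathcal R_k$, provided that
$$
kU\ge2\theta_*k_0^{5/4}/\varepsilon .
$$
Convexity now gives $\psi\in U\mathcal R_k$. Taking the infimum over $\varphi$ yields $D_k(U)\le D_1(M)$.

Finally, $M_kU\ge kU$, so the logarithmic asymptotics follow from the two bounds and Proposition 1. ∎

### Proof of Theorem 4

*Lower bound.* The function $D_1$ is nonincreasing. By Proposition 1 there is therefore a $c>0$ with $D_1(M)\ge c\,e^{-\rho^2M^2}$ for all $M>0$. Theorem 1 and (11) give
$$
\Gamma_k(N,U)\ge c\,N\exp(-16\rho^2U^2k^4/\pi^2).
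$$
Choose $c_1$ so that $16\rho^2U^2c_1^4/\pi^2=\varepsilon/2$.

*Upper bound: reduction to integrators.* We apply Lemma 3 with $U'=U/2$. All constants below may depend on $\varepsilon$, $U$ and the plant, but not on $N$ or $t$. Divide the interval starting at $t\in N\mathbb N$ into groups of $\kappa$ steps. In group $n\ge1$, apply the stacked inputs $\mathsf R^+A_o^{n\kappa}\tilde v_n$, and apply zero in an incomplete final group. Then $\tilde W_n=A_o^{-n\kappa}W_{t,n\kappa}$ satisfies
$$
\tilde W_n=\tilde W_{n-1}+\tilde v_n+\zeta_n,\qquad\tilde W_0=0 .
$$
The $\zeta_n$ are independent centered Gaussian vectors, each a function of $\kappa$ innovations. Their components have variance at most some fixed $\sigma^2>0$.

The inputs are causal and bounded by $U/2$ if $\tilde v_n$ depends only on $\zeta_1,\dots,\zeta_{n-1}$ and
$$
\|\tilde v_n\|_\infty\le a:=\frac{U}{2\sqrt{d_o}\,\|\mathsf R^+\|}.
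$$
We treat each component separately, so from now on $\zeta_n$ and $\tilde v_n$ are scalars. Put $\zeta_n=0$ for $n\le0$.

*The policy.* Set
$$
H=\lceil N^{\varepsilon/2}\rceil,\quad j=\lceil8/\varepsilon\rceil,\quad R=2\sigma\sqrt{\log N},\quad p=\bigl\lceil\sqrt{4jR/a}\,\bigr\rceil,\quad r=\frac{ap}{2j}.
$$
Both $p$ and $r$ are $\Theta((\log N)^{1/4})$, so $r<R$ for large $N$. Define three averages over the window $n-H\le l<n$:
$$
\alpha_n=\frac1H\sum_l\zeta_l\mathbf 1\{|\zeta_l|\le r\},\qquad
\alpha_n'=\frac1H\sum_l\zeta_l\mathbf 1\{r<|\zeta_l|\le R\},\qquad
s_n=\frac1H\sum_l\mathbf 1\{|\zeta_l|>r\}.
$$
For large $N$, the mean $\bar s_n=\mathbb Es_n\le2e^{-r^2/2\sigma^2}$ satisfies $p^2\bar s_n\le1/2$.

Let $\Phi(s)=(1-T_p(1-2s))/(2p^2s)$, a polynomial of degree $p-1$. The identity $\Phi(\sin^2\tau)=\sin^2(p\tau)/(p^2\sin^2\tau)$ and Markov's inequality give, on $[0,1]$,
$$
\Phi(0)=1,\qquad0\le\Phi(s)\le\min\{1,1/(p^2s)\},\qquad|\Phi'|\le p^2 .
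$$
In particular $\Phi(\bar s_n)\ge1/2$. Put
$$
Q_n=\Phi(\alpha_n^2/r^2)\in[0,1],\qquad Q_n'=\Phi(s_n)/\Phi(\bar s_n)\in[0,2],
$$
and define
$$
\tilde v_n=-\alpha_n\bigl(1-(1-Q_n)^j\bigr)-\alpha_n'\bigl(1-(1-Q_n')^j\bigr).
$$

*Admissibility.* The bounds on $\Phi$ give $|\alpha_n|Q_n\le r/p$. Since $|\alpha_n'|\le Rs_n$, they also give $|\alpha_n'|Q_n'\le2R/p^2$. For $Q\in[0,2]$ we have $|1-(1-Q)^j|\le jQ$. Hence, for every realization,
$$
|\tilde v_n|\le jr/p+2jR/p^2\le a .
$$
Moreover, $\tilde v_n$ is a polynomial of degree at most $2jp$ in $(\alpha_n,\alpha_n',s_n)$. Its order in the innovations is thus at most $2jp\kappa\le c_2(\log N)^{1/4}$, for a suitable $c_2$.

*Performance.* Let $e_n=\tilde v_n+\alpha_n+\alpha_n'$. The bound on $\Phi'$ gives
$$
|e_n|\le R\bigl(p^2|\alpha_n|/r\bigr)^j+R\bigl(2p^2|s_n-\bar s_n|\bigr)^j .
$$
Both $\alpha_n/r$ and $s_n-\bar s_n$ are averages of $H$ independent centered variables bounded by one. By (6), their $L^{8j}$ norms are $O(H^{-1/2})$. Since $H^{-j/2}\le N^{-2}$, we get
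$$
|e_n|_8=O(Rp^{2j}N^{-2})=O(1/N).
$$

Summing the recursion gives
$$
\tilde W_n=\sum_{l=1}^n\Bigl(1-\frac{n-l}H\Bigr)_+\zeta_l\mathbf 1\{|\zeta_l|\le R\}+\sum_{l=1}^n\zeta_l\mathbf 1\{|\zeta_l|>R\}+\sum_{l=1}^ne_l .
$$
The first two sums have independent centered terms. The first has variance at most $\sigma^2H$. The second has variance $O(1)$, by the Cauchy–Schwarz inequality and $\mathbb P(|\zeta_l|>R)\le2N^{-2}$. By (6), both are $O(\sqrt N)$ in $L^8$. The third sum is $O(1)$ in $L^8$.

Within a group of $\kappa$ steps, $\|W_{t,\ell}\|$ changes by $O(1)$ in $L^8$. Lemma 3 therefore applies with $\omega_N(N)=O(\sqrt H)$. For all $k\ge c_2(\log N)^{1/4}$ it gives $\Gamma_k(N,U)=O(N^{\varepsilon/2})$, which is at most $N^\varepsilon$ for large $N$. ∎
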